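\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\oO}{\overline\Omega}
\newcommand{\oo}{\overline\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\bf Doubly exponential observability constants for the wave equation with time-independent first order terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
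We consider the Dirichlet wave equation with smooth principal coefficients in a smooth bounded domain of $\R^n$, $n\ge2$. We study its internal observability constant, taken uniformly over time-independent lower order terms of size $r$ (bounded potential, Lipschitz first order coefficients). Under the geometric control condition we prove the upper bound $\exp(\exp(Cr))$. Our main result is that the second exponential cannot be removed: under a condition on returning rays, the constant is at least $\exp(\exp(cr))$ for large $r$. For every such domain and every waiting time, some observation region satisfies both conditions. For the Laplacian in a ball, observed in a sufficiently thin neighborhood of a closed subset $\Gamma_0$ of the sphere, we obtain a dichotomy. If $\Gamma_0$ contains a closed hemisphere, the constant is at most $\exp(Cr^2)$ in large time; otherwise it is at least doubly exponential in every time. In dimension two, under geometric control, the growth is doubly exponential whenever some compact part of the unobserved interior carries no strictly convex function.
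\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 35L05, 35B60

\medskip
\noindent{\bf Key Words}. Observability constant, wave equation, geometric control condition, first order terms, quasimodes.

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $(h^{jk})_{n\times n}$ be a symmetric positive definite matrix with entries in $C^\infty(\oO)$, and write $Lw=\sum_{j,k}(h^{jk}w_{x_j})_{x_k}$. We deal with the equation
\begin{equation}\label{wave}
\begin{cases}
w_{tt}-Lw=qw+q_1\cdot\nabla w+q_2w_t&\text{in }\R\times\Omega,\\
w=0&\text{on }\R\times\Gamma,\\
(w(0),w_t(0))=(w_0,w_1)\in L^2(\Omega)\times H^{-1}(\Omega).
\end{cases}
\end{equation}
Coefficients and data are real. The lower order coefficients \emph{do not depend on time}, and
\begin{equation}\label{size}
\max\big\{|q|_{L^\infty(\Omega)},\ |q_1|_{W^{1,\infty}(\Omega;\R^n)},\ |q_2|_{W^{1,\infty}(\Omega)}\big\}\le r,\qquad r\ge1.
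\end{equation}
Fix a waiting time $T>0$ and a nonempty relatively open set $\omega\subset\oO$. Let $\cC(r)\in(0,\infty]$ be the smallest constant such that
\begin{equation}\label{obs}
|w_0|^2_{L^2(\Omega)}+|w_1|^2_{H^{-1}(\Omega)}\le\cC(r)\int_0^T\!\!\int_\omega|w|^2\,dxdt
\end{equation}
for all coefficients satisfying \eqref{size} and all initial data. Our aim is to find the growth of $\cC(r)$ as $r\to\infty$. This growth measures the cost of control, and it enters fixed point arguments for semilinear equations and stability estimates for inverse problems.

Most explicit constants come from Carleman estimates. For $L=\Delta$ and a multiplier region, Zhang \cite{Z} obtained $\exp(Cr^2)$ for boundary observation of finite energy solutions; see \cite{DZZ,FLZ} for variable coefficients and for optimal powers. Fu and Liao \cite{FL}, whose paper is our starting point, proved \eqref{obs} with the constant $C\exp(\exp(Cr))$. They allow time-dependent lower order terms, and they reduce both the waiting time and the observation region. All these results need a strictly convex weight function.

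The essentially optimal regions and times are those given by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}. It is weaker than the existence of a weight (see \cite{Mi}), but the proof in \cite{BLR} gives no constant. Laurent and L\'eautaud \cite{LL16} gave a constructive proof, which yields a doubly exponential upper bound in the size of a bounded potential. Large potentials of fixed shape are studied in \cite{Y}. Under geometric control alone, time dependence has to be restricted: smooth time-dependent potentials can destroy unique continuation \cite{LLZZ,FLL}.

One may suspect that a second exponential is always a loss of the method, and that for time-independent coefficients convexity is only a technical device. We show that both suspicions are wrong. Under geometric control we prove $\cC(r)\le\exp(\exp(Cr))$, with no additional waiting time. Under a condition on returning rays, which is compatible with geometric control, we prove $\cC(r)\ge\exp(\exp(cr))$ for large $r$. Both bounds hold, for instance, for the Laplacian in a ball, observed for a long enough time in a thin neighborhood of the sphere minus $n+1$ suitably placed small caps. We know of no earlier doubly exponential lower bound for this problem.

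The mechanism is as follows. A drift of size $r$ can amplify a beam by $e^{cr}$ and then damp it again. We arrange finitely many beams of frequency $\la$ so that each begins and ends where another one is much larger. The errors at the ends can then be absorbed by a small potential, even when $\la$ is as large as $e^{c'r}$. At this frequency the beams can decay sideways to the size $\exp(-\la^{1/4})$ before they reach $\omega$.

Several ingredients have precedents. Quasimodes produced by gain and loss are familiar for non-selfadjoint operators \cite{D}. Cutting off one wave where another dominates is the principle of the counterexamples in \cite{AB,Me,LLZZ,FLL}. Our use of a small Poincar\'e constant to deal with real zeros resembles the perforation argument of \cite{LMNN}. The upper bound follows the two-step scheme of \cite{LL16}; what has to be added is a high frequency estimate, valid up to the boundary, with constants $e^{Cr}$ for first order terms.

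Section 2 states the results and Section 3 prepares the tools. The upper and lower bounds are proved in Sections 4 and 5, and the geometric applications in Section 6. A commutator computation is left to Appendix A.

\section{Statement of the main results}

Geodesics, reflections and Hessians refer to the metric $g=(h^{jk})^{-1}$, and $|\xi|_x^2=\sum h^{jk}(x)\xi_j\xi_k$. A \emph{ray} is the projection on $\oO$ of a generalized bicharacteristic of $\partial_t^2-L$ (see \cite[Section 24.3]{H}), parametrized by $t\in\R$. Rays need not be determined by their initial data. We write $\cO_\delta(M)$ for the open Euclidean $\delta$-neighborhood of a set $M$.

\begin{condition}[Geometric control]\label{gcc}
Every ray meets $\omega$ at some time in $(0,T)$.
\end{condition}

\begin{theorem}\label{upper}
Under Condition \ref{gcc} there is $C>0$ such that $\cC(r)\le\exp(\exp(Cr))$ for all $r\ge1$.
\end{theorem}

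By an \emph{arc} we mean a compact broken geodesic in $\oO\setminus\oo$, with both ends in $\Omega$, which meets $\Gamma$ only at finitely many reflections, none of them tangential or normal.

\begin{condition}[Returning rays]\label{ret}
There is a nonempty compact set $S\subset\Omega\setminus\oo$ such that each point of $S$ is an inner point of an arc with both ends in $\inte S$.
\end{condition}

The arc may leave $S$. Only the points of $\partial S$ have to be checked. Our main result is the following.

\begin{theorem}\label{lower}
Assume Condition \ref{ret}. There is a vector field $b\in C_c^\infty(\Omega;\R^n)$, and for each integer $k\ge0$ a constant $c_k>0$, with the following property. For every $T>0$ and all sufficiently large $s$, there is a real $q\in C_c^\infty(\Omega)$ with $|q|_{C^k}\le e^{-c_ks}$ such that \eqref{wave}, with $q_1=sb$ and $q_2=0$, has a nonzero solution satisfying
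\begin{equation}\label{small}
\int_0^T\!\!\int_\omega|w|^2\,dxdt\le\exp(-\exp(c_ks))\,|w_0|^2_{L^2(\Omega)}.
\end{equation}
In particular there is $c>0$ such that, for every $T>0$, $\cC(r)\ge\exp(\exp(cr))$ for large $r$.
\end{theorem}

When both conditions hold, we therefore have
\begin{equation}\label{both}
cr\le\log\log\cC(r)\le Cr\qquad\text{for large }r.
\end{equation}
This happens in every geometry.

\begin{theorem}\label{every}
For any $\Omega$ and $(h^{jk})$ as above and any $T>0$, there are regions $\omega$ of arbitrarily small measure which satisfy Conditions \ref{gcc} and \ref{ret}, and hence \eqref{both}.
\end{theorem}

The next result concerns boundary neighborhoods of the form used in \cite{FL}. In a ball, the classical multiplier geometry turns out to be exactly what separates one exponential from two.

\begin{theorem}\label{ball}
Let $\Omega$ be the unit ball, $L=\Delta$, $\Gamma_0\subset\Gamma$ closed and nonempty, and $\omega=\cO_\delta(\Gamma_0)\cap\oO$.

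{\rm(i)} If $\Gamma_0$ contains a closed hemisphere, then for every $\delta>0$ and all large $T$ one has $\cC(r)\le\exp(Cr^2)$.

{\rm(ii)} Otherwise, for all small $\delta>0$ and every $T$, one has $\cC(r)\ge\exp(\exp(cr))$ for large $r$.

{\rm(iii)} Let $e_0,\dots,e_n\in\Gamma$ span a simplex with distinct edge lengths and with $0$ in its interior. Let $\Gamma_0$ be the complement of sufficiently small open caps centered at the $e_i$. Then \eqref{both} holds for small $\delta$ and large $T$.
\end{theorem}

The convexity hypothesis \cite[Condition 2.1(i)]{FL} says that a function $d$ has positive definite Hessian $\nabla^2d$. In the plane, such a function is needed to avoid the second exponential.

\begin{theorem}\label{plane}
Let $n=2$ and assume Condition \ref{gcc}. Suppose that there is a compact set $K\subset\Omega\setminus\oo$ such that no $d\in C^2(\oO)$ satisfies $\nabla^2d>0$ on $K$. Then \eqref{both} holds.
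\end{theorem}

\begin{remark}\rm
If $\nabla^2d>0$ on $\oO$ and the outer conormal derivative of $d$ is nonpositive on $\Gamma\setminus\oo$, then $d$ is strictly convex along arcs. Looking at its maximum on $S$, we see that Condition \ref{ret} fails. So we do not claim that the constant of \cite{FL} is sharp under the hypotheses made there. We also claim no lower bound for potentials alone, and no dichotomy for arbitrary $\Omega$ and $\omega$.
\end{remark}

\section{Some preliminaries}

The positive constants $C,c$ may depend on the geometry, on $T$ and on fixed cut-off functions, but not on $r$, the lower order terms or the solution. Put $E(t)=|w(t)|^2_{L^2}+|w_t(t)|^2_{H^{-1}}$. Fix an even function $0\le\varrho\in C_c^\infty(-\frac14,\frac14)$ with integral $1$, so that $\frac12\le\hat\varrho\le1$ on $[-4,4]$. The time mollification $w^\e=\hat\varrho(\e D_t)w$ solves the same equation as $w$. We call its energy $E^\e$.

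\begin{lemma}\label{energy}
Let $J$ be a nonempty bounded open interval, $t,t'\in J$ and $0<\e\le1/r$. Then
\begin{gather}
E(t)\le e^{Cr}E(t'),\qquad E(0)\le e^{Cr}|w|^2_{L^2(J\times\Omega)},\label{en1}\\
\sum_{|\alpha|\le2}\e^{|\alpha|}|\partial_{t,x}^\alpha w^\e(t)|_{L^2(\Omega)}+\e|\partial_\nu w^\e|_{L^2(J\times\Gamma)}\le e^{Cr}E(0)^{1/2}.\label{en2}
\end{gather}
If $\overline J\subset(0,T)$, $\omega'\subset\Omega$ is open, $\overline{\omega'}\subset\omega$ and $\e$ is small, then
\begin{equation}\label{en3}
|w^\e|_{H^1(J\times\omega')}\le C\e^{-1}|w|_{L^2((0,T)\times\omega)}.
\end{equation}
\end{lemma}

\begin{proof}
The lower order terms define an operator of norm at most $Cr$ on $L^2\times H^{-1}$. This gives the first inequality in \eqref{en1}. The second follows by pairing the equation with $\phi(t)^2L^{-1}w$, $\phi\in C_c^\infty(J)$; see \cite[Lemmas 3.2 and 3.3]{FL}. The function $w^\e$ has values in $H_0^1$, and each time derivative costs $C/\e$. Regard its equation as elliptic in $x$. Multiplication by $w^\e$, $H^2$ regularity and the Rellich identity give \eqref{en2}. Multiplication by $\chi(x)^2w^\e$, with $\chi$ supported in $\omega$, gives \eqref{en3}.
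\end{proof}

For low frequencies we use the following result. Note that $L-\Delta_g$ is a fixed smooth vector field.

\begin{lemma}[{\cite[Theorem 6.1]{LL19}}, time-independent case]\label{LL}
Let $\omega'\subset\Omega$ be open and nonempty, and let $T'>\sup_x\dist_g(x,\omega')$. For all $\Lambda\ge Cr^2$, the solutions of \eqref{wave}--\eqref{size} with data in $H^1_0\times L^2$ satisfy
\[
E(0)^{1/2}\le e^{Cr}\Big(e^{C\Lambda}|w|_{L^2(-T',T';H^1(\omega'))}+\Lambda^{-1}|(w_0,w_1)|_{H_0^1\times L^2}\Big).
\]
\end{lemma}

For high frequencies we need an escape function. Let $Y=\{(t,x,\xi):x\in\oO,\ |\xi|_x=1\}$, and let $X$ be the sum of $\partial_t$ and the geodesic vector field. Over $\Gamma$ write $\xi=(\xi',\xi_n)$, where $\xi_n$ is the inner normal component, and set
\[
\mathsf Da=\frac{a(t,x,\xi',\xi_n)-a(t,x,\xi',-\xi_n)}{2\xi_n}\quad\text{on }\partial Y,
\]
extended by continuity to $\xi_n=0$. We recall the theorem on propagation of supports.

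\begin{lemma}[\cite{BDL}]\label{BDL}
Let $\mu$ and $\mu_\Gamma$ be nonnegative Radon measures on $Y$ and $\partial Y$ such that $\int Xa\,d\mu+\int\mathsf Da\,d\mu_\Gamma=0$ for all $a\in C_c^\infty(Y)$. Then $\supp\mu$ is a union of maximal generalized bicharacteristics.
\end{lemma}

The next lemma is in the spirit of \cite{MRS}. It is proved by duality, as in \cite{Su}.

\begin{lemma}\label{escape}
Assume Condition \ref{gcc}. There are $M>T$ and $a\in C^\infty(Y)$ such that $a|_{t=-M}>0$, $a|_{t=M}<0$ and, for $|t|\le M$,
\[
Xa>0\ \text{ if }(t,x)\notin(0,T)\times\omega,\qquad \mathsf Da>0\ \text{ on }\partial Y.
\]
\end{lemma}

\begin{proof}
Suppose not. For each $M$, the Hahn--Banach theorem gives nonnegative measures $\mu,\mu_\Gamma,\mu_-,\mu_+$ on the four compact sets involved, not all zero, such that
\[
\int Xa\,d\mu+\int\mathsf Da\,d\mu_\Gamma+\int_{t=-M}a\,d\mu_--\int_{t=M}a\,d\mu_+=0\qquad\forall a\in C^\infty(Y).
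\]
Taking $a=a(t)$, we see that $\mu_\pm$ have the same mass $m_0$ and that the time marginal of $\mu$ is $m_0\,dt$. Now take $a=\phi(t)\xi_n$, with $\xi_n$ extended smoothly to the interior. Since $\mathsf D\xi_n=1$,
\[
\int\phi\,d\mu_\Gamma\le Cm_0\big(|\phi|_{W^{1,1}(-M,M)}+|\phi(-M)|+|\phi(M)|\big).
\]
Thus $m_0>0$, and we normalize $m_0=1$. The measures are then locally bounded uniformly in $M$. A weak limit as $M\to\infty$ satisfies the hypothesis of Lemma \ref{BDL}. Its component $\mu$ has time marginal $dt$ and vanishes over $(0,T)\times\omega$. This contradicts Condition \ref{gcc}.
\end{proof}

The last two lemmas produce the drift $b$. Call an arc \emph{simple} if it is injective, has at most one reflection, and has no pair of conjugate points (Jacobi fields being continued by reflection). Sufficiently short pieces of any arc are simple. Small perturbations and short prolongations of a simple arc are simple.

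\begin{lemma}\label{simple}
If Condition \ref{ret} holds, then it holds with simple arcs for a larger set $S$.
\end{lemma}

\begin{proof}
Let $x\in S$. On an arc given by Condition \ref{ret} choose successive points $p_0,\dots,p_l\in\Omega$ such that $p_0,p_l$ are the ends, $x$ is one of the other points, and each piece from $p_{i-1}$ to $p_{i+1}$ is simple. Since $p_{i-1}$ and $p_i$ are not conjugate, each $y$ near $p_i$ is an inner point of a simple arc which starts at $p_{i-1}$ and ends within $C|y-p_i|$ of $p_{i+1}$.

Let $B_i$ be the open ball with center $p_i$ and radius $(2C)^i\eta$. For small $\eta$ we have $B_0,B_l\subset S$, and each point of $\overline{B_i}$, $0<i<l$, is an inner point of a simple arc with ends in $B_{i-1}$ and $B_{i+1}$. The balls $B_i$, $0<i<l$, of finitely many such chains cover $S$. The union of their closures is the required set.
\end{proof}

\begin{lemma}\label{form}
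Let $S$ be as in Lemma \ref{simple}. There is a smooth real $1$-form $\theta$, compactly supported in $\Omega$, such that each $x\in S$ equals $\gamma(0)$ for a simple arc $\gamma:[\sigma_-,\sigma_+]\to\oO$, $\sigma_-<0<\sigma_+$, with ends in $\inte S$ and
\begin{equation}\label{gain}
\int_0^{\sigma_+}\theta(\dot\gamma)\,d\sigma<0,\qquad\int_0^{\sigma_-}\theta(\dot\gamma)\,d\sigma<0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $S$. Let $\gamma_{x,v}$ be the broken geodesic with initial point $x$ and initial velocity $v\in\mathbb S^{n-1}$. Cover $S$ by finitely many small balls $B$, each equipped with a small spherical cap $V$ and numbers $\sigma_\pm$, such that $\gamma_{x,v}|_{[\sigma_-,\sigma_+]}$ is a simple arc with ends in $\inte S$ for $(x,v)\in B\times V$. A simple arc is injective, and the broken exponential map is a local diffeomorphism along it away from $\Gamma$. So, with $B$ and $V$ small enough,
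\begin{equation}\label{sep}
|\gamma_{x,v}(\sigma)-\gamma_{x,v'}(\sigma')|\ge c|\sigma v-\sigma'v'|
\end{equation}
whenever both points lie in $\supp\chi$.

Choose $0\le\phi\in C_c^\infty(\R^n)$ with $\sum_{z\in\mathbb Z^n}\phi(\cdot-z)=1$. For small $\eta>0$ and independent uniform random signs $\epsilon_{z,i}$, put
\[
\theta=\chi(x)\sum_{z\in\mathbb Z^n}\sum_{i=1}^n\epsilon_{z,i}\,\phi(x/\eta-z)\,dx_i.
\]
Let $I_\pm(x,v)$ be the integrals \eqref{gain} along $\gamma_{x,v}$. Fix $x\in B$ and $l=\lfloor\eta^{-1/4}\rfloor$ directions $v_1,\dots,v_l\in V$ at mutual distances at least $c/l$.

By \eqref{sep}, the terms with $|\eta z-x|\le C_1\eta^{3/4}$ contribute $O(\eta^{3/4})$ to each $I_\pm(x,v_j)$. If $C_1$ is large, \eqref{sep} also shows that any other term contributes to at most one of these $2l$ integrals. The remaining parts of the integrals are therefore independent sums of random signs. Each sum has $O(1/\eta)$ nonzero coefficients. Their absolute values add up to at least $c$, because on an initial piece of fixed length $\chi=1$ and one component of $\dot\gamma$ stays away from zero. Hence each sum has variance at least $c\eta$. By symmetry and the Paley--Zygmund inequality, it is less than $-c\sqrt\eta$ with probability at least $c$.

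Consequently, outside an event of probability at most $e^{-cl}$, some $j$ satisfies $I_\pm(x,v_j)\le-c\sqrt\eta$ for both signs. For small $\eta$ this holds with positive probability at all the $O(\eta^{-2n})$ points of $\eta^2$-nets of the balls $B$. Since $I_\pm$ is $C/\eta$-Lipschitz in $x$, \eqref{gain} follows at every point of $S$.
\end{proof}

\section{Proof of Theorem \ref{upper}}

Normalize $E(0)=1$, and take $M$ and $a$ from Lemma \ref{escape}. The proof has four steps.

\medskip
{\bf Step 1.} Let $0<\e\le1/r$ and $0<\eta<1$. Let $u$ be $w^\e$, extended by zero to $\R^{1+n}$ and multiplied by a fixed cut-off in $t$ equal to $1$ on $[-M-1,M+1]$. Extend $(h^{jk})$ to a smooth positive definite matrix on $\R^n$, constant at infinity. We use the semiclassical Weyl calculus with parameter $\e$ (see \cite{Zw}). The operator $\cP=\frac{\e^2}2(\partial_t^2-L)$ has principal symbol $p=\frac12(|\xi|_x^2-\tau^2)$. Put $\cN=\{p=0,\ \tau<0,\ x\in\oO\}$.

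Call a symbol \emph{tame} if it is supported in a fixed compact subset of $\{|t|\le M,\ \tau<0\}$ and its $C^k$ norms are at most $(e^r/\eta)^{C_k}$. We write $\simeq$ and $\preceq$ for equality and inequality up to an error bounded by
\begin{equation}\label{negl}
e^{Cr}\big(\eta+\e^{1/4}\eta^{-C}\big).
\end{equation}
The remainders of the calculus are bounded by $\e$ times finitely many seminorms. For tame symbols they are thus errors of this type.

By \eqref{en2}, $\cP u$ is the sum of a function and a single layer on $\R\times\Gamma$, where the function and the density both have $L^2$ norm at most $\e e^{Cr}$. In semiclassical Sobolev norms this gives
\begin{equation}\label{Pu}
|\cP u|_{H_\e^{-1}}\le\e^{1/2}e^{Cr}.
\end{equation}
If $\tilde\psi\in C_c^\infty(\R)$, and $\chi\in C_c^\infty(\R^n)$ equals $1$ on a large enough ball, ellipticity yields
\begin{equation}\label{ell}
|(1-\chi(\e D_x))\tilde\psi(\e D_t)u|_{H^1_\e}\le\e^{1/2}e^{Cr}.
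\end{equation}

Let $\mathcal Tu$ be the Gaussian wave packet transform of $u$, normalized as an isometry, and set $\langle F\rangle=\int F|\mathcal Tu|^2$. For tame $F$ we have $\langle F\rangle\simeq(\Op(F)u,u)$. By \eqref{Pu}, the integral of $p^2|\mathcal Tu|^2$ over a fixed compact set is at most $\e^{1/2}e^{Cr}$. Since $u$ vanishes for $x\notin\oO$, we also have $\langle\dist(x,\Omega)^2\rangle\le\e e^{Cr}$. On the support of a tame symbol, the distance to $\cN$ is at most $C(|p|+\dist(x,\Omega))$. The Cauchy--Schwarz inequality now shows that
\begin{equation}\label{pos}
F\text{ real and tame},\quad F\ge0\text{ on }\cN\quad\Longrightarrow\quad0\preceq\langle F\rangle.
\end{equation}

\medskip
{\bf Step 2.} Let $A\ge0$ be a tame symbol supported in $\{-2\le\tau\le-\frac12\}$, with $|A|_{C^k}\le e^{C_kr}$ for all $k$. Suppose that $A(\xi',\xi_n)\ge A(\xi',-\xi_n)$ at the points of $\cN$ over $\Gamma$ with $\xi_n\ge0$. We prove in Appendix A that
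\begin{equation}\label{transport}
\langle H_pA\rangle\preceq C_0r\langle A\rangle,
\end{equation}
where $H_p$ is the Hamiltonian vector field and $C_0$ depends only on $\Omega$ and $(h^{jk})$.

We now choose $A$. By compactness there are $c_0>0$ and a cut-off $\chi_2(t,x)$, whose restriction to $\R\times\oO$ is supported in $(0,T)\times\omega$, such that $Xa\ge c_0$ wherever $|t|\le M$ and $\chi_2\ne1$. Take $0\ne\chi_1\in C_c^\infty(-M,M)$ supported so close to $-M$ that $a>0$ over its support. Take a smooth nondecreasing $\Theta(t)$, zero near $-M$, with $\Theta'\ge\chi_1^2$. Take a real $\psi\in C_c^\infty(-2,-\frac12)$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}\tau)^2=1$ for $\tau<0$. Finally, let $f_0$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. For $|t|\le M$ define on $\cN$
\[
A=\psi(\tau)^2\,\Theta(t)\,f\big(a(t,x,\xi/|\xi|_x)\big),\qquad f(\sigma)=f_0(\sigma)\exp(2C_0r\sigma/c_0).
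\]
This function vanishes near $t=\pm M$. With fixed cut-offs it extends to a symbol as above; the boundary inequality holds because $f$ is nondecreasing and $\mathsf Da>0$. On $\cN$ we have $H_pA=|\tau|\psi^2(\Theta'f(a)+\Theta f'(a)Xa)$, and $f'\ge(2C_0r/c_0)f$. Therefore
\begin{equation}\label{symb}
H_pA-C_0rA\ge\psi^2\big(c\chi_1^2-e^{Cr}\chi_2^2\big)\quad\text{on }\cN.
\end{equation}

\medskip
{\bf Step 3.} Take $\eta=\e^\kappa$, with $\kappa\in(0,1)$ fixed so small that \eqref{negl} is at most $e^{Cr}\e^\kappa$. By \eqref{ell}--\eqref{symb},
\[
|\psi(\e D_t)(\chi_1u)|^2_{L^2}\le e^{Cr}\big(|\psi(\e D_t)(\chi_2u)|^2_{L^2}+\e^\kappa\big).
\]
We may replace $u$ by $w$ here, since $[\hat\varrho(\e D_t),\chi_i]=O(\e)$ and $\frac12\le\hat\varrho\le1$ on $\supp\psi$. Apply the result with $2^{-j}\e$ in place of $\e$ and sum over $j\ge0$. As $w$ is real, we obtain
\[
|1_{\{|D_t|\ge1/\e\}}(\chi_1w)|^2_{L^2}\le e^{Cr}\big(|w|^2_{L^2((0,T)\times\omega)}+\e^\kappa\big).
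\]
The remaining frequencies of $\chi_1w$ have norm at most $2|\chi_1w^\e|_{L^2}+\e e^{Cr}$. Hence \eqref{en1} gives
\begin{equation}\label{high}
1=E(0)\le e^{Cr}\big(|w|^2_{L^2((0,T)\times\omega)}+E^\e(T/2)+\e^\kappa\big),\qquad0<\e\le1/r.
\end{equation}

\medskip
{\bf Step 4.} Each $x\in\oO$ lies on some ray at time $T/2$, so $\dist_g(x,\omega)<T/2$. By compactness there are an open set $\omega'\Subset\omega\cap\Omega$ and $T'<T/2$ as in Lemma \ref{LL}. Apply that lemma to $w^\e(T/2+\cdot)$ with $\Lambda=\e^{-2}$. By \eqref{en2} and \eqref{en3}, for $\e\le c/r$,
\[
E^\e(T/2)\le e^{Cr}\big(\exp(C\e^{-2})|w|^2_{L^2((0,T)\times\omega)}+\e^2\big).
\]
Insert this in \eqref{high} and take $\e=e^{-C_1r}$, with $C_1$ so large that the terms $\e^\kappa$ and $\e^2$ are absorbed. This proves the theorem.\qed

\section{Proof of Theorem \ref{lower}}

Take $S$ and $\theta$ from Lemmas \ref{simple} and \ref{form}. Given $k$, fix the integers
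\[
m=8n+4,\qquad K_0=(n+1)^2+2,\qquad N=K_0\big(n+(m+2)(k+1)\big)+2,
\]
and for large $s$ put
\begin{equation}\label{param}
\la=e^{s/(N+1)},\qquad\rho=\la^{-K_0}.
\end{equation}
Constants in this section may depend on $k$, but not on $s$.

\medskip
{\bf Step 1. Tubes and weight.} Let $x_0\in S$, and let $\gamma$ be the arc of Lemma \ref{form}. Prolong it slightly backwards to a point $x_*$. Label the broken geodesics from $x_*$ near $\gamma$ by $y\in\R^{n-1}$, $|y|\le3\eta$, with $y=0$ on $\gamma$. Let $\sigma$ be the arclength from $x_*$. For $\sigma$ between its values at the ends of $\gamma$, these curves fill a \emph{tube} in $\oO\setminus\oo$. The tube consists of one \emph{leg}, or of two if there is a reflection.

For small $\eta$, $(\sigma,y)$ are coordinates on each leg, because $\gamma$ is simple. By the Gauss lemma, which survives reflection, the $g$-gradient of $\sigma$ is the unit vector $\partial_\sigma$. If there are two legs, their coordinates agree on $\Gamma$, and they overlap only near the reflection point. There the four covectors $\pm d\sigma$ are uniformly distinct, since the reflection is neither tangential nor normal.

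Let $\beta(\sigma,y)$ be a smooth solution of $\partial_\sigma\beta=\theta(\partial_\sigma)$ on the tube; recall that $\theta=0$ near $\Gamma$. By \eqref{gain}, after adding a constant we have $\beta>0$ at $x_0$ and $\beta<0$ at both ends of $\gamma$. Decrease $\eta$ so that two short closed end sections of the tube lie in $S\cap\{\beta<0\}$. The open set $\Omega\cap\{|y|<\eta,\ \beta>0\}$ contains $x_0$. Select finitely many tubes for which these sets cover $S$. Multiplying $\theta$ and all the $\beta$ by one constant, we arrange that $\beta\le-1$ on all end sections. Define
\[
b^i=-2\sum_jh^{ij}\theta_j,\qquad P=L+s\,b\cdot\nabla+\la^2.
\]
The field $b$ does not depend on $k$, $s$ or $T$.

The \emph{rim} of a tube is the union of its end sections and of $\{|y|\ge2\eta\}$. On each tube choose a cut-off $0\le\chi(\sigma,y)\le1$, equal to $1$ off the rim and to $0$ near the ends and near $|y|=3\eta$. Choose a smooth $F(y)\ge0$, equal to $0$ for $|y|\le\eta$ and to $1$ for $|y|\ge2\eta$. Put
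\[
\psi=s\beta-\la^{1/4}F,\qquad W_0=\exp(-\la^{1/4}/2),\qquad W=W_0+\sum_{\text{all legs}}\chi e^\psi.
\]
Then $W\ge1$ on $S$ and $W=W_0$ on $\omega$. The end sections lie in $S$, and $e^\psi\le e^{-s}$ there. For $|y|\ge2\eta$ we have $e^\psi\le e^{Cs}W_0^2\le e^{-s}W_0$. Hence
\begin{equation}\label{W}
e^\psi\le\la^{-N-1}W\ \text{ on each rim},\qquad e^\psi\le W\ \text{ on each leg},\qquad|\nabla W|\le C\la^{1/4}W.
\end{equation}

\medskip
{\bf Step 2. Beams.} Since $s\,b\cdot\nabla\sigma=-2\partial_\sigma\psi$, on each leg we have
\[
e^{-i\la\sigma-\psi}P\,e^{i\la\sigma+\psi}=i\la(2\partial_\sigma+L\sigma)+\mathcal R,\qquad\mathcal R=e^{-\psi}(L+s\,b\cdot\nabla)e^\psi.
\]
The coefficients of $\mathcal R$ are $O(\la^{1/2})$ in $C^\infty$. Let $\pi$ be a real polynomial of one variable of degree at most $n$, regarded as a vector in $\R^{n+1}$, with $|\pi|\le1$. Solve
\[
(2\partial_\sigma+L\sigma)a_0=0,\qquad(2\partial_\sigma+L\sigma)a_{l+1}=i\la^{-1}\mathcal Ra_l\quad(0\le l\le2N).
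\]
At the start of the first leg we prescribe $a_0=\pi(y_1)$ and $a_l=0$ for $l\ge1$. On a second leg we prescribe on $\Gamma$ the negatives of the values from the first leg. Then $a_l=O(\la^{-l/2})$ in $C^\infty$, and $a_0$ is $\pi(y_1)$ times a fixed nonvanishing function. For the $j$th tube put
\[
u_{j,\pi}=\operatorname{Re}\sum_{\text{its legs}}\chi\,e^{i\la\sigma+\psi}a,\qquad a=\sum_{l=0}^{2N+1}a_l.
\]
This function is smooth on $\oO$, linear in $\pi$, and zero on $\Gamma\cup\omega$. The error $Pu_{j,\pi}$ comes from $\mathcal Ra_{2N+1}=O(\la^{-N})$ and from the commutator $[P,\chi]$, which is supported in the rim. So \eqref{W} gives
\begin{equation}\label{beam}
|\partial^\alpha u_{j,\pi}|\le C_\alpha\la^{|\alpha|}W,\qquad|\partial^\alpha Pu_{j,\pi}|\le C_\alpha\la^{|\alpha|-N}W.
\end{equation}

\medskip
{\bf Step 3. Avoiding cancellation.} Let $G=\{x\in\oO:W(x)\ge2W_0\}$ and
\[
[u]_x=\max_{|\alpha|\le m}\la^{-|\alpha|}|\partial^\alpha u(x)|.
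\]
We claim that for each $x\in G$ there is $j$ such that
\begin{equation}\label{jet}
[u_{j,\pi}]_x\ge c\la^{-n}|\pi|\,W(x)\qquad\text{for all }\pi.
\end{equation}
Some leg satisfies $\chi e^\psi\ge cW$ at $x$. By \eqref{W}, $x$ is not in its rim. Let $j$ be its tube and let $|\pi|=1$. We can write
\[
\frac{u_{j,\pi}(x+z/\la)}{W(x)}=\sum_le^{\zeta_l\cdot z}A_l(z),\qquad\zeta_l=\pm i\nabla\sigma(x)+\la^{-1}\nabla\psi(x),
\]
with two conjugate terms for each leg of this tube through $x$. There are at most four $\zeta_l$, and they are bounded and uniformly distinct. Taylor expansion of the phases gives $|\partial^\alpha A_l(0)|\le C_\alpha\la^{-|\alpha|/2}$. On the selected leg, the $n$-jet of $a$ at $x$ has norm at least $c$. The corresponding $A_l$ is $a(x+z/\la)$ times a factor which, together with its inverse, has bounded jets at $0$. So the $n$-jet of this $A_l$ has norm at least $c\la^{-n}$.

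Replace each $A_l$ by its Taylor polynomial $\Pi_l$ of degree $2n$. This changes the $m$-jet of the sum by $O(\la^{-n-1/2})$. The linear map from $(\Pi_l)$ to the $m$-jet of $\sum e^{\zeta_l\cdot z}\Pi_l$ at $0$ is injective. Indeed, on a line through $0$ the sum solves a linear differential equation of order at most $4(2n+1)=m$, and on a generic line the exponents are distinct. By compactness the map is bounded below uniformly in $(\zeta_l)$. This proves \eqref{jet}.

Choose the $\pi_j$ independently and uniformly in the unit ball of $\R^{n+1}$, and put $u=\sum_ju_{j,\pi_j}$. Let $\delta=\la^{-(n+1)^2}$. For fixed $x\in G$, \eqref{jet} shows that the event $[u]_x\le2\delta W(x)$ has probability at most $C(\delta\la^n)^{n+1}$. The function $[u]_x/W(x)$ is $C\la$-Lipschitz. A net in $G$ of mesh $c\delta/\la$ has at most $C(\la/\delta)^n$ points, and
\[
(\la/\delta)^n(\delta\la^n)^{n+1}=\la^{-1}.
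\]
For large $\la$ we can therefore fix the $\pi_j$ so that
\begin{equation}\label{jet2}
[u]_x\ge\delta W(x)\qquad\text{for all }x\in G.
\end{equation}
The bounds \eqref{beam} hold for $u$ as well.

\medskip
{\bf Step 4. The potential.} We cannot divide $Pu$ by $u$, since $u$ has zeros. We first move the error to small balls on which $u$ is not too small.

Let $\{B_i\}$ be a maximal family of disjoint balls of radius $\rho$ in $\Omega$, with centers $x_i$. Every point of $\Omega$ is within $C\rho$ of some $x_i$. By \eqref{W}, $W$ varies by a factor $1+o(1)$ at this scale. If $x_i\in G$, then by \eqref{jet2} the Taylor polynomial of degree $m$ of $z\mapsto u(x_i+\rho z)$ has a coefficient of size at least $c\delta(\la\rho)^mW(x_i)$. The remainder on $|z|\le1$ is at most $C(\la\rho)^{m+1}W(x_i)$, and $\la\rho=\delta/\la$. By equivalence of norms on polynomials, there is a ball $B_i'\subset B_i$ of radius $c\rho$ with
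\begin{equation}\label{good}
|u|\ge\rho^{m+1}W\quad\text{on }B_i'.
\end{equation}
If $x_i\notin G$, let $B_i'\subset B_i$ be any ball of this radius.

Let $0\le\phi_i\in C_c^\infty(B_i')$ be rescaled copies of a fixed bump function, equal to $1$ on the concentric ball of half the radius. Put
\[
V_1=\rho^{-2}\sum_{x_i\in G}\phi_i,\qquad V_2=\rho^{-2}\sum_{x_i\notin G}\phi_i.
\]
The Poincar\'e inequality on the balls $B(x_i,C\rho)$, applied to extensions by zero, gives
\begin{equation}\label{poinc}
\rho^{-2}\int_\Omega v^2\le C\int_\Omega\big(|\nabla v|^2+(V_1+V_2)v^2\big),\qquad v\in H_0^1(\Omega).
\end{equation}
Since $s$ and $\la$ are $o(1/\rho)$, the Lax--Milgram lemma provides a real solution of
\[
(P-V_1-V_2)v=-Pu,\qquad v\in H_0^1(\Omega).
\]
Test this equation with $v/W^2$ and apply \eqref{poinc} to $v/W$. The terms containing $\nabla W/W=O(\la^{1/4})$ are absorbed, and we get $|v/W|_{L^2}\le C\la^{-N}$. At scale $\rho$ the equation has uniformly smooth coefficients. Interior and boundary elliptic regularity at that scale, together with \eqref{beam}, yield
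\begin{equation}\label{v}
|\partial^\alpha v|\le C_\alpha\,\rho^{-|\alpha|-n/2}\la^{-N}W.
\end{equation}

Put $U=u+v$, so that $PU=(V_1+V_2)v$ and $U|_\Gamma=0$. On the balls $B_i'$ with $x_i\in G$, \eqref{good} and \eqref{v} give $|U|\ge\frac12\rho^{m+1}W$, while $|\partial^\alpha U|\le C_\alpha\rho^{-|\alpha|}W$. Define $q=-V_1v/U$ on these balls and $q=0$ elsewhere. Then $q\in C_c^\infty(\Omega)$ is real, and
\[
|q|_{C^k}\le C\la^{-N}\rho^{-n-(m+2)(k+1)}=C\la^{-2}\le\la^{-1}.
\]
Moreover $(P+q)U=V_2v$. We have $W\le3W_0$ on $\supp V_2$, and $u=0$, $W=W_0$ on $\omega$. Some $B_i$ lies in $S$, where $W\ge1$. Thus
\begin{equation}\label{quasi}
|(P+q)U|\le W_0\ \text{ in }\Omega,\qquad|U|\le W_0\ \text{ in }\omega,\qquad|U|_{L^2(\Omega)}\ge c\rho^{m+1+n/2}\ge e^{-Cs}.
\end{equation}

\medskip
{\bf Step 5. Conclusion.} Let $w$ solve \eqref{wave} with coefficients $(q,sb,0)$ and data $(U,0)$. By \eqref{quasi}, \eqref{en1} and Duhamel's formula,
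\[
|w(t)-\cos(\la t)U|_{L^2(\Omega)}\le e^{Cs}W_0,\qquad0\le t\le T.
\]
It follows that
\[
\int_0^T\!\!\int_\omega|w|^2\,dxdt\le\exp(Cs-\la^{1/4})\,|U|^2_{L^2(\Omega)}.
\]
By \eqref{param}, this gives \eqref{small} for large $s$, with $c_k=1/(5N+5)$. The last assertion follows by taking $k=0$ and $s=r/|b|_{W^{1,\infty}}$.\qed

\section{Proofs of Theorems \ref{every}--\ref{plane}}

\begin{proof}[Proof of Theorem \ref{every}]
As in \cite{LLZZ,FLL}, we observe on many separated balls. By \cite{SW} there is a set $\mathcal F\subset\R^n$, with mutual distances at least $1$, such that for every $\eta>0$ all segments of some length $\ell(\eta)$ meet $\cO_{\eta/2}(\mathcal F)$. For $0<\eta\ll\kappa\ll1$ and small $\e$, put
\[
\omega=\oO\cap\cO_{\eta\e}(\e\mathcal F),\qquad S=\Omega\setminus\cO_{\kappa\e}(\Gamma\cup\e\mathcal F).
\]
The measure of $\omega$ is $O(\eta^n)$, and $S$ is compact and nonempty. Magnify the picture by $1/\e$ about any points of $\oO$. Along subsequences $\e\to0$, it converges to $\R^n$ or a half-space with a constant metric.

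Along a ray near $\Gamma$, in geodesic normal coordinates, $\xi'$ and $\xi_n^2$ are Lipschitz in $t$. Magnified rays therefore converge to straight lines with at most one reflection. So every piece of a ray of duration $C\ell(\eta)\e$ contains a part that is $o(\e)$-close to a segment of length $\ell(\eta)\e$. It thus meets $\omega$, and Condition \ref{gcc} holds for small $\e$.

Now magnify about a point $x\in S$. In the limit picture, take the broken segment of length $2$ centered at $x$ with a uniformly random direction. Only boundedly many points of the limit of $\mathcal F$ are relevant. They are at distance at least $\kappa$ from $x$, and the mirror image of $x$ is at distance at least $c\kappa$ from the half-space. Hence the segment comes within $2\eta$ of one of them with probability $O(\eta/\kappa)$. It ends within $2\kappa$ of one of them or of the wall with probability $O(\sqrt\kappa)$. It makes an angle less than $\kappa$ with the wall or with its normal with probability $O(\kappa)$.

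These constants depend only on $n$ and the ellipticity bounds. So, for suitable fixed $\kappa$ and $\eta$, some direction avoids all three events. For small $\e$ along the subsequence, it gives an arc through $x$ with ends in $\inte S$. Since the points $x$ were arbitrary, Condition \ref{ret} holds for all small $\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
(i) Suppose that $\Gamma_0\supset\{x\in\Gamma:x\cdot e\ge0\}$, $|e|=1$, and take $x_0=-Re$. For large $R$, the closure of $\Gamma_1=\{x\in\Gamma:(x-x_0)\cdot x>0\}$ lies in $\omega$. Let $T>2(R+1)$. Along a ray avoiding $\omega$, the quantity $(x-x_0)\cdot\dot x$ grows at rate at least $1$. So Condition \ref{gcc} holds, and \eqref{high} is available.

Let $J\Subset(0,T)$ be an interval of length greater than $2(R+1)$. The boundary estimate of \cite{Z} (see also \cite{FLZ}) states that the $H_0^1\times L^2$ norm of a solution at the initial time of $J$ is at most $e^{Cr^2}$ times the norm of its normal derivative in $L^2(J\times\Gamma_1)$. Apply it to $w^\e$. The Rellich identity, localized near $\overline{J\times\Gamma_1}$, and Lemma \ref{energy} then give
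\[
E^\e(T/2)\le e^{Cr^2}\e^{-2}|w|^2_{L^2((0,T)\times\omega)}.
\]
Insert this in \eqref{high} with $\e=e^{-C_1r}$ and $C_1$ large.

(ii) The open set $\Gamma\setminus\Gamma_0$ meets every closed hemisphere, hence every open one. By compactness there are finitely many $e_i\in\Gamma\setminus\Gamma_0$ and $\kappa\in(0,1)$ such that $\max_ix\cdot e_i>\kappa|x|$ for $x\ne0$. Let $S=\{|x|\le\kappa\}$. For small $\delta$, the convex hulls of the sets $S\cup\{e_i\}$ miss $\oo$.

Let $|x|=\kappa$. Choose $e\in\Gamma$ very close to a suitable $e_i$, not parallel to $x$, with $x\cdot(e-x)>0$. The line from $e$ to $x$ enters $\inte S$ just after $x$, so its distance from $0$ belongs to $(0,\kappa)$. Its reflection at $e$ has the same distance from $0$, and therefore also enters $\inte S$. This gives the arc required by Condition \ref{ret}, and Theorem \ref{lower} applies.

(iii) Every closed hemisphere contains some $e_i$, so (ii) applies. It remains to check Condition \ref{gcc}. A ray is either a great circle or a planar inscribed polygonal line whose vertices advance by a constant angle $\alpha\in(0,\pi]$. Great circles meet $\Gamma_0$ in bounded time. So do polygonal lines whose sides are shorter than the gaps between the caps.

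For any other ray, suppose that three successive vertices lie in the caps about $e_i,e_j,e_l$. Then $i\ne j\ne l$. The two sides are equal and the edge lengths of the simplex are distinct, so $l=i$ if the caps are small. Hence $\alpha$ is close to $0$ or $\pi$. This is impossible for small caps, because $0<|e_i-e_j|<2$. Thus every ray meets $\Gamma_0$ in bounded time, and Theorem \ref{upper} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
We verify Condition \ref{ret}. All distances refer to $g$. By the Hahn--Banach theorem, there is a probability measure on the unit tangent vectors over $K$ which annihilates $\nabla^2d(v,v)$ for all $d\in C^2(\oO)$. Let $Z\subset K$ be the projection of its support. It has the following property.
\begin{quote}
$(*)$ If $f$ is smooth near $z\in Z$, $df(z)\ne0$, and $f|_Z$ has a local maximum at $z$, then $\nabla^2f\le0$ on the line $\ker df(z)$.
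\end{quote}
Suppose otherwise, with $f(z)=0$. For large $\Lambda$, the function $\tilde f=e^{\Lambda f}-1-|\cdot-z|^4$ has positive definite Hessian near $z$ and a strict local maximum on $Z$ at $z$. For small $\eta>0$, multiply $(\tilde f+\eta)_+^3$ by a fixed cut-off near $z$. The resulting function has nonnegative Hessian on $Z$ and positive definite Hessian at $z$. This contradicts the choice of the measure.

Let $D=\dist(\cdot,Z)$. Fix $D_0>0$ smaller than the injectivity radius, with $\{D\le D_0\}\subset\Omega\setminus\oo$. Let $C_0$ bound the absolute value of the curvature. Suppose that $\gamma$ is a unit speed geodesic, and that a smooth function $\phi$ touches $D\circ\gamma$ from below at $\sigma_0$, with $0<\phi(\sigma_0)<D_0$ and $|\phi'(\sigma_0)|<1$. We claim that
\begin{equation}\label{conc}
\phi''(\sigma_0)\le C_0\phi(\sigma_0).
\end{equation}
Let $z\in Z$ be nearest to $\gamma(\sigma_0)$. Along the shortest geodesic from $z$ to $\gamma(\sigma_0)$, let $\mathbf t$ and $\mathbf n$ be the parallel unit tangent and normal fields. Write $\dot\gamma(\sigma_0)=\mathbf t\cos\alpha+\mathbf n\sin\alpha$. The first variation formula gives $\phi'(\sigma_0)=\cos\alpha$, so $\sin\alpha\ne0$. Near $z$ put
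\[
\sigma(y)=\sigma_0+\frac{g(\exp_z^{-1}y,\mathbf n)}{\sin\alpha},\qquad f(y)=\phi(\sigma(y))-\dist\big(y,\gamma(\sigma(y))\big).
\]
Then $f\le0=f(z)$ on $Z$ near $z$, and the gradient of $f$ at $z$ is $\mathbf t$. As $y$ moves along $\exp_z(t\mathbf n)$, the points $y$ and $\gamma(\sigma(y))$ both move along geodesics, with the same normal velocity $\mathbf n$. The second variation formula, with the parallel test field $\mathbf n$, gives
\[
\nabla^2f(\mathbf n,\mathbf n)\ge\phi''(\sigma_0)/\sin^2\alpha-C_0\phi(\sigma_0).
\]
Now $(*)$ implies \eqref{conc}.

Choose $\Lambda>\sqrt{C_0}$, and then $\delta>0$ with $\delta e^{\Lambda T}<\min\{D_0,1/\Lambda\}$. Put $S=\{D\le\delta\}$. If $D(x)=\delta$, let $\gamma$ be the geodesic with $\gamma(0)=x$ orthogonal to a shortest path from $x$ to $Z$. The ratio $D(\gamma(\sigma))/(\delta e^{\Lambda\sigma})$ equals $1$ at $\sigma=0$ and is less than $1$ for small $\sigma>0$.

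This ratio cannot return to $1$ in $(0,T]$ before $\gamma$ meets $Z$. Otherwise it would have an inner minimum $c\in(0,1)$, and $\phi=c\delta e^{\Lambda\sigma}$ would violate \eqref{conc}. So, up to time $T$, $\gamma$ stays in $\{D<D_0\}$ until it meets $Z$. By Condition \ref{gcc} it must meet $Z$. The same holds backwards. Thus $x$ is an inner point of an arc with ends in $Z\subset\inte S$. Theorems \ref{upper} and \ref{lower} now give \eqref{both}.
\end{proof}

\section{Appendix A}

\begin{proof}[Proof of \eqref{transport}]
This is a quantitative form of the boundary commutator computation in \cite{GL}. By a nonnegative partition of unity in $x$, we may assume that $A$ is supported over one chart. We treat a boundary chart. In an interior chart one takes $B=\Op(A)$ below, and there is no boundary term.

In geodesic normal coordinates, $\Omega=\{x_n>0\}$ and $p=\frac12(\xi_n^2-R)$ with $R=\tau^2-|\xi'|_x^2$. Multiply $u$ by a cut-off equal to $1$ near the support of $A$, and by the square root of the Jacobian. The relation $\langle F\rangle\simeq(\Op(F)u,u)$, for symbols supported there, and the estimate \eqref{ell} remain valid in these coordinates. Put $\cP_0=\frac12((\e D_n)^2-\Op(R))$. For $x_n>0$, where the cut-offs equal $1$, the equation reads $\cP_0u=\e\mathcal Qu$. Here $\mathcal Q$ is of first order in $\e D_{t,x}$. Its first order coefficients have $W^{1,\infty}$ norm at most $Cr$, and its zeroth order coefficient is $O(\e r)$.

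On $\cN$, $A$ is a smooth function of $(t,x,\xi',\xi_n)$. By Whitney's theorem on even functions,
\[
A=\tilde b_0(t,x,\xi',\xi_n^2)+\xi_n\tilde b_1(t,x,\xi',\xi_n^2).
\]
A linear extension operator defines $\tilde b_j$ for negative values of the last variable, with $|\tilde b_j|_{C^k}\le e^{C_kr}$. Let $0\le\chi_0\le1$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\tilde\psi\in C_c^\infty((-3,-\frac13);[0,1])$ equal $1$ on $[-2,-\frac12]$. Put
\[
b_j=\tilde\psi(\tau)\chi_0(R/\eta)\,\tilde b_j(t,x,\xi',R),\qquad\mathsf b=b_0+b_1\xi_n.
\]
The $b_j$ are compactly supported tangential symbols with tame bounds. On $\cN$ we have $\mathsf b=A$, and hence $H_p\mathsf b=H_pA$. At $x_n=0$ the boundary hypothesis gives $\tilde b_1\ge0$ for $R\ge0$, so $b_1\ge-e^{Cr}\eta$.

Let $B_j=\Op(b_j)$ and $B=B_0+\frac12(B_1\e D_n+\e D_nB_1)$. Since $u=0$ at $x_n=0$, integration by parts in $\{x_n>0\}$ gives
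\begin{equation}\label{comm}
\frac i\e([\cP_0,B]u,u)+\frac12(B_1\e\partial_nu,\e\partial_nu)_{x_n=0}=-\frac2\e\operatorname{Im}(Bu,\cP_0u)\simeq-2\operatorname{Im}(Bu,\mathcal Qu).
\end{equation}
By the sharp G\aa rding inequality and \eqref{en2}, the boundary term is nonnegative up to an error \eqref{negl}. With another such error, we may drop the zeroth order term of $\mathcal Q$ and mollify its other coefficients at scale $\eta$. The resulting principal symbol $\mathsf q$ satisfies $|\mathsf q|\le Cr$ on $\cN\cap\supp A$, with $C$ independent of $A$.

The commutator is of order at most two in $\e D_n$. After one integration by parts, the interior terms of \eqref{comm} are therefore sums of terms $(F(\e D_n)^ju,(\e D_n)^lu)$, with $j,l\le1$ and $F$ tangential with tame bounds. These may be computed on the whole space with the extension of $u$ by zero. By \eqref{ell} we may insert a cut-off $\chi(\xi)$ equal to $1$ on a large ball. Thus \eqref{comm} yields
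\[
\langle\chi H_p\mathsf b\rangle\preceq\langle-2\chi\,\mathsf b\operatorname{Im}\overline{\mathsf q}\rangle.
\]
On $\cN$, the symbol on the left equals $H_pA$, and the symbol on the right is at most $C_0rA$. Two applications of \eqref{pos} give \eqref{transport}.
\end{proof}

\end{document}
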